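# A CONVEX BODY IN SEPARABLE HILBERT SPACE ON WHICH EVERY AFFINE VARIATIONAL INEQUALITY IS SOLVABLE

Claude

*Autonomous unpublished manuscript*

Frasca and Villani showed that an affine variational inequality on the unit ball of an infinite dimensional Hilbert space can be unsolvable. We show that, in the separable case, an arbitrarily small change of the ball removes this failure for all operators at once. We construct an equivalent norm on $\ell_2$ on whose unit ball the variational inequality is solvable for every sum of a bounded linear operator and a completely continuous map. As a consequence, there is a thin cone with nonempty interior, arbitrarily close to the circular cone, on which every feasible copositive plus linear complementarity problem with constant vector on the axis is solvable. This is false for the circular cone itself. The construction uses Odell and Schlumprecht's solution of the distortion problem.

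Key Words: Affine variational inequality, linear complementarity problem, copositive plus, thin cone, distortion.

## 1 Introduction

Existence theorems for complementarity problems and variational inequalities in infinite dimensions generally assume some compactness of the set, or some monotonicity or weak semicontinuity of the map. See, e.g., Hartman and Stampacchia [9], Brezis [1], Gowda [6], Saint Raymond [16], and the survey of Ricceri [15].

For a closed convex set $C$ in a real Hilbert space and a map $F$, the problem $VI(F,C)$ asks for an $x\in C$ with
$$\langle F(x),y-x\rangle\ge 0\qquad (y\in C).$$
When $C$ is a cone $\mathcal K$ and $F(x)=\mathbf Tx+q$, this is the Generalized Linear Complementarity Problem $GLCP(\mathbf T,\mathcal K,q)$.

Gowda and Seidman [7, Theorem 4.1] extended Lemke's theorem [10] to thin cones. One of their hypotheses has no finite dimensional counterpart on the operator side:

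$(*)$ the function $x\mapsto\langle\mathbf Tx,x\rangle$ is weakly lower semicontinuous on the set in question.

Two results suggest that $(*)$ is indispensable. Ernst and Théra [3] proved that a linear operator gives solvable variational inequalities on *all* bounded closed convex sets only if it is pseudo-monotone, which amounts to $(*)$ on bounded sets. Frasca and Villani [5] found an unsolvable affine problem on the unit ball. It is natural to expect that every bounded closed convex set with nonempty interior, in an infinite dimensional Hilbert space, carries such a problem. Our main result shows that this is not so.

**Theorem 1.1** *Let $\mathcal H=\ell_2$, with unit ball $B$, and let $0<\delta\le 1/2$. There is a uniformly convex and uniformly smooth norm on $\mathcal H$ whose closed unit ball $C$ has the following properties:*

*(i) $(1-\delta)B\subset C\subset(1+\delta)B$;*

*(ii) $VI(F,C)$ is solvable whenever $F:\mathcal H\to\mathcal H$ is the sum of a bounded linear operator and a completely continuous map.*

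*In particular, every continuous affine variational inequality on $C$ is solvable.*

The proof introduces an artificial variable, in the manner of Lemke, and follows a connected set of solutions of the enlarged problem. This set can lose compactness only when the operator has many approximate eigenvectors. We put small dents in the ball, arranged so that such vectors can be assembled into an exact solution. A dent of curvature $\kappa$ can correct a relative error of order $\kappa^2$, but it causes a loss of compactness only of order $\kappa^3$. So any operator for which the dents obstruct the continuation is one for which they supply a solution.

Each correction is selected by a block of coordinates that encodes the preceding ones. This kind of coding is due to Maurey and Rosenthal [12] and to Gowers and Maurey [8], and the sets that make it possible in $\ell_2$ are those of Odell and Schlumprecht [14]. The continuation argument uses standard ideas from the theory of locally condensing maps [13] and of Fredholm paths [4].

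Sec. 2 collects the tools. The set $C$ is constructed in Secs. 3 and 4. Sec. 5 builds solutions from approximate eigenvectors, and Sec. 6 completes the proof of Theorem 1.1. Complementarity problems are treated in Sec. 7, and the contrasting examples are in Sec. 8. We close with some open problems.

## 2 Preliminaries

Throughout, $\mathcal H$ is real $\ell_2$. A map is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. For a closed convex cone $\mathcal K$ we put $\mathcal K^*=\{y:\langle y,z\rangle\ge0\text{ for all }z\in\mathcal K\}$. Following [7]:

- $GLCP(\mathbf T,\mathcal K,q)$ is *feasible* if $\mathbf Tz+q\in\mathcal K^*$ for some $z\in\mathcal K$. Such a $z$ is a solution if also $\langle\mathbf Tz+q,z\rangle=0$.
- $\mathbf T$ is *copositive plus* if $\langle\mathbf Tz,z\rangle\ge0$ on $\mathcal K$, with equality only when $(\mathbf T+\mathbf T^*)z=0$.
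- A separable cone is *thin* if $0$ is outside the weak closure of its set of unit vectors.

**The artificial coordinate.** Let $\hat{\mathcal H}=\mathcal H\times\mathbb R$, with points $z=(x,\xi)$, and identify $x$ with $(x,0)$. Let $P_n$ be the projection onto the first $n$ coordinates of $\mathcal H$, and let $Q_n=I-P_n$, so that $Q_n(x,\xi)=(Q_nx,\xi)$.

A function on $\hat{\mathcal H}$ is *$M$-radial* if it is a $C^1$ function of $P_Mz$ and $\|z\|^2$. The gradient of such a function $\Theta$ is a vector in $P_M\mathcal H$ plus a multiple $\lambda z$, and $\lambda=\partial_\xi\Theta(z)/\xi$ when $\xi\ne0$. If $P_Mz'=P_Mz$ and $\|z'\|=\|z\|$, then $\lambda$ is the same at both points, and
$$\Theta(z')=\Theta(z),\qquad \nabla\Theta(z')=\nabla\Theta(z)+\lambda(z'-z).\tag{2.1}$$

**Distortion.** We use the following theorem of Odell and Schlumprecht [14, Sec. 3].

**Theorem 2.1** *There are sets $S_1,S_2,\ldots$ of unit vectors in $\mathcal H$ and numbers $\alpha_\sigma\downarrow0$ such that*

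*(a) each $S_\sigma$ is at distance zero from the unit sphere of every infinite dimensional closed subspace;*

*(b) $\sum_i|a_i||a_i'|\le\alpha_{\min(\sigma,\sigma')}$ whenever $a\in S_\sigma$, $a'\in S_{\sigma'}$ and $\sigma\ne\sigma'$.*

Let $D_\sigma$ be the closed convex hull of all $y\in\mathcal H$ such that $|y_i|\le|a_i|$ for all $i$, for some $a\in S_\sigma$. It is symmetric, lies in $B$, and is invariant under coordinate projections. Property (b) passes to the sets $D_\sigma$. The seminorm
$$|v|_\sigma=\max_{a\in D_\sigma}\langle v,a\rangle\qquad(v\in\hat{\mathcal H})$$
is at most $\|v\|$ and does not increase under coordinate projections.

**Noncompactness.** For a bounded set $X$, let $\beta(X)$ be the infimum of the $r$ for which finitely many balls of radius $r$ cover $X$ (see [2]). It vanishes exactly on relatively compact sets, is subadditive for sums of sets, and takes the maximum over finite unions. A globally $a$-Lipschitz map, or multiplication by scalars of modulus at most $a$, multiplies it by at most $a$. If $\mathcal R$ is a norm compact family of operators, then $\beta(\bigcup_{R\in\mathcal R}RX)\le\sup_{R}\beta(RX)$. In $\mathcal H$ we have
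$$\beta(X)=\lim_n\sup_{x\in X}\|Q_nx\|,$$
and a bounded subset of $\hat{\mathcal H}$ has the same measure as its projection to $\mathcal H$.

For a bounded operator $A$ on $\mathcal H$ put $L_\mu=I-\mu A$ and
$$d(\mu)=\inf\{\liminf_l\|L_\mu a_l\|:\ \|a_l\|=1,\ a_l\to0\text{ weakly}\}.$$
The function $d$ is Lipschitz, and $d(0)=1$.

**Lemma 2.2**

*(a) $\beta(L_\mu X)\ge d(\mu)\beta(X)$ for bounded $X\subset\mathcal H$.*

*(b) If $d(\mu)<\theta$, then $\|L_\mu u\|\le\theta\|u\|$ on some infinite dimensional closed subspace.*

*(c) If $d>0$ on $[0,\bar\mu]$, there is a norm continuous family of invertible operators $R_\mu$, $0\le\mu\le\bar\mu$, with $R_0=I$ and $R_\mu L_\mu-I$ compact. It satisfies $\beta(R_\mu X)\le\beta(X)/d(\mu)$.*

Proof: (a) Choose $x_l\in X$ with $\|Q_lx_l\|\to\beta(X)$, and pass to a subsequence with weak limit $x$. Then $\liminf\|x_l-x\|\ge\beta(X)$. For each $n$ it follows that $\liminf_l\|Q_nL_\mu x_l\|\ge d(\mu)\beta(X)-\|Q_nL_\mu x\|$. Let $n\to\infty$.

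(b) Take the spectral subspace of $L_\mu^*L_\mu$ for $[0,\theta^2]$. If it were finite dimensional, we would have $d(\mu)\ge\theta$.

(c) If $R$ is invertible and $RL_\mu-I$ is compact, then $L_\mu R-I$ is compact, so the last assertion follows from (a). Put $a=1+\|A\|/\min_{[0,\bar\mu]} d$, and suppose $R_{\mu_0}$ has been constructed. Then $\|Q_nR_{\mu_0}A\|\le a$ for some $n$, and
$$R_\mu=\big(I-(\mu-\mu_0)Q_nR_{\mu_0}A\big)^{-1}R_{\mu_0}$$
extends the family up to $\mu_0+1/(2a)$. Finitely many such steps reach $\bar\mu$. ∎

We fix
$$\varepsilon=10^{-4},\qquad\gamma=10^{-7},\qquad w_j=\gamma^j\quad(j\ge0).$$
*All constants implied by $O(\cdot)$ are absolute.* In particular, they do not depend on $F$ or on the parameter $\kappa_0$ of Sec. 4.

## 3 A Family of Cut-off Functions

We need smooth functions that detect the sets $S_\sigma$ but see only the length of a short tail of coordinates.

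**Lemma 3.1** *For each $\sigma$ there is a $C^1$ function $\chi_\sigma:\hat{\mathcal H}\to[0,1]$, which is even and is also even in the last coordinate, with the following properties.*

*(a) The norm and the Lipschitz constant of $\nabla\chi_\sigma$ are $O(1)$.*

*(b) $\chi_\sigma(v)=1$ if $\operatorname{dist}(v,S_\sigma)\le\varepsilon$. On the support of $\chi_\sigma$,*
$$0.9\le\|v\|\le1.1,\qquad\operatorname{dist}(v,D_\sigma)\le0.1,\qquad|v|_\sigma\ge0.4.$$

*(c) For each $M$ there is an $M$-radial function $\chi_{\sigma,M}$ which equals $\chi_\sigma$ wherever $\|Q_Mv\|\le\varepsilon$. At any point with $|Q_Mv|_\sigma\le\eta\le1$, the values of the two functions differ by $O(\eta)$ and their gradients by $O(\sqrt\eta)$.*

Proof: Let $\Pi$ be the nearest point map onto $D_\sigma$, and put
$$\varphi(v)=\max_{a\in D_\sigma}\big(\langle v,a\rangle-\tfrac12\|a\|^2\big)=\tfrac12\big(\|v\|^2-\operatorname{dist}(v,D_\sigma)^2\big).$$
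Then $\varphi(0)=0$, and $\nabla\varphi=\Pi$ is nonexpansive and bounded by 1. Since $\Pi(P_nv)\in P_n\mathcal H$, the gradient of $v\mapsto\varphi(P_nv)$ is $\Pi(P_nv)$. Moreover,
$$|\varphi(v)-\varphi(v')|\le|v-v'|_\sigma,\qquad\|\Pi v-\Pi v'\|^2\le\langle v-v',\Pi v-\Pi v'\rangle\le2|v-v'|_\sigma.\tag{3.1}$$

Fix a smooth nondecreasing function $\omega$ equal to 0 on $(-\infty,\varepsilon^2]$ and to 1 on $[4\varepsilon^2,\infty)$. For $v$ with last coordinate $\xi$, the numbers
$$\pi_0=1-\omega(\|v\|^2),\qquad\pi_n=\omega(\|Q_{n-1}v\|^2)-\omega(\|Q_nv\|^2)\ \ (n\ge1),\qquad\pi_\infty=\omega(\xi^2)$$
are nonnegative and sum to 1. Define
$$\tilde\varphi(v)=\sum_{n\ge1}\pi_n\varphi(P_nv)+\pi_\infty\varphi(v).$$
If $0\le n<\infty$ and $\pi_n>0$, then $\|Q_nv\|<2\varepsilon$. Hence $|\tilde\varphi-\varphi|\le2\varepsilon$.

To estimate derivatives, note that
$$\pi_n=v_n^2\int_0^1\omega'(\|Q_nv\|^2+sv_n^2)\,ds.$$
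So on $\{\|v\|\le2\}$ the series has the form $\sum v_n^2G_n(v)$, where $G_n$, $\nabla G_n$ and the Lipschitz constants of $\nabla G_n$ are all $O(1)$. Its gradient is
$$2\,\big(v_nG_n(v)\big)_{n\ge1}+\sum_nv_n^2\nabla G_n(v),\tag{3.2}$$
whose norm and Lipschitz constant are $O(1)$ on this ball. (The same bounds hold for the partial sums, which justifies the differentiation.)

Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to 1 on $[-10\varepsilon,10\varepsilon]$ and to 0 outside $[-20\varepsilon,20\varepsilon]$. Set
$$\chi_\sigma(v)=\zeta(\|v\|^2-1)\,\zeta(2\tilde\varphi(v)-1).$$
The symmetries and (a) are clear. Since $\varphi=\frac12$ on $S_\sigma$, both arguments of $\zeta$ have modulus at most $6\varepsilon$ when $\operatorname{dist}(v,S_\sigma)\le\varepsilon$. On the support we have $|\|v\|^2-1|\le20\varepsilon$ and $|2\varphi(v)-1|\le24\varepsilon$. Thus $\operatorname{dist}(v,D_\sigma)^2\le44\varepsilon$ and $|v|_\sigma\ge\varphi(v)\ge0.4$. This proves (b).

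Define $\chi_{\sigma,M}$ by replacing $\tilde\varphi$ with the $M$-radial function
$$\tilde\varphi_M(v)=\sum_{n=1}^M\pi_n\varphi(P_nv)+\omega(\|Q_Mv\|^2)\varphi(P_Mv).$$
We have
$$\tilde\varphi-\tilde\varphi_M=\sum_{n>M}\pi_n\big(\varphi(P_nv)-\varphi(P_Mv)\big)+\pi_\infty\big(\varphi(v)-\varphi(P_Mv)\big).$$
All these weights vanish if $\|Q_Mv\|\le\varepsilon$. If $|Q_Mv|_\sigma\le\eta$, then by (3.1) each difference in parentheses has modulus at most $\eta$ and gradient of norm at most $\sqrt{2\eta}$. Formula (3.2) now gives (c) for $\|v\|\le2$. For $\|v\|>2$ both cut-off functions vanish. ∎

## 4 Construction of the Body

Let $\kappa_0\in(0,1/10]$ be small. Its size is restricted only by finitely many inequalities of the form $O(\kappa_0)<1$ or $O(\kappa_0)\le\delta$ that occur below. Put
$$\kappa_n=2^{-n}\kappa_0,\qquad\theta_n=\gamma\kappa_n^2/20.$$

A *node* is a list $\nu=(j,n,N,p,g)$ in which $j,N\ge1$ and $0\le n<j$ are integers, and $p,g\in P_N\mathcal H$ have rational coordinates and satisfy
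$$\|p\|\ge\tfrac12,\qquad\|g\|\le\kappa_n^2w_j.$$
We call $j$ its *level* and $n$ its *index*, and we write $-\nu=(j,n,N,-p,-g)$.

There are countably many nodes. Give each pair $\pm\nu$ its own even number $\sigma(\nu)$, so large that
$$\alpha_{\sigma(\nu)}\le\kappa_j^6.\tag{4.1}$$
The odd numbers are reserved for Sec. 5.

Fix a smooth $\tau:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,\frac14]$ and to 0 on $[1,\infty)$. Writing $w=w_j$, $\kappa=\kappa_n$ and $\sigma=\sigma(\nu)$, define
$$h_\nu(z)=\langle g,P_Nz-p\rangle\,\tau\!\left(\frac{\|P_Nz-p\|^2}{\kappa^2w^2}\right),\qquad\psi_\nu(z)=h_\nu(z)\,\chi_\sigma(Q_Nz/w).$$
We have $|h_\nu|\le\kappa^3w^2$, $\|\nabla h_\nu\|=O(\kappa^2w)$ and $\operatorname{Lip}\nabla h_\nu=O(\kappa)$. By Lemma 3.1(a),
$$|\psi_\nu|\le\kappa^3w^2,\qquad\|\nabla\psi_\nu\|=O(\kappa^2w),\qquad\operatorname{Lip}\nabla\psi_\nu=O(\kappa).\tag{4.2}$$

The function $\psi_\nu$ is supported in the closed set
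$$Z_\nu=\{z:\|P_Nz-p\|\le\kappa w,\ Q_Nz/w\in\operatorname{supp}\chi_\sigma\}.$$
This set has diameter at most $2.4w$, and $|\xi|\le1.1w$ on it. It is contained in
$$W_\nu=\{z:\|P_Nz-p\|\le2\kappa w,\ \|Q_Nz\|\le10w\}.$$

**Lemma 4.1** *If $\nu\ne\nu'$ have the same level $j$, then $\operatorname{dist}(Z_\nu,Z_{\nu'})\ge w_j/3$.*

Proof: For $\nu'=-\nu$ this follows from $\|p\|\ge\frac12$. Otherwise $\sigma(\nu)\ne\sigma(\nu')$, and we may assume $N\le N'$. For $z\in Z_\nu$ and $z'\in Z_{\nu'}$ put $v=Q_Nz/w_j$ and $v'=Q_{N'}z'/w_j$. Theorem 2.1(b), Lemma 3.1(b) and (4.1) give $\langle v,v'\rangle\le0.31$. Hence
$$1.1\,\|z'-z\|/w_j\ge\langle z'-z,v'\rangle/w_j=\|v'\|^2-\langle v,v'\rangle\ge0.5.\qquad∎$$

We now select nodes by induction on the level. Suppose the functions $\psi_1,\ldots,\psi_{j-1}$ are defined. Let $Y_i$ be the set of points having no neighborhood on which $\psi_i$ is affine. A node $\nu$ of level $j$ and index $n$ is *retained* if
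$$W_\nu\text{ meets at most }n\text{ of the sets }Y_1,\ldots,Y_{j-1}.$$
Let $\psi_j$ be the sum of the $\psi_\nu$ over the retained nodes of level $j$. The sets $Z_\nu$ of these nodes are the *zones* of level $j$. By Lemma 4.1 the sum has locally at most one nonzero term, and $Y_j$ is contained in the union of the zones. Put
$$\Psi_j(z)=\tfrac12\|z\|^2+\sum_{i=1}^j\psi_i(z)\quad(j\ge0),\qquad\Psi=\lim_j\Psi_j,$$
$$C=\{x\in\mathcal H:\Psi(x,0)\le\tfrac12\}.$$
By (4.2), both the functions and their gradients converge uniformly. By induction, $\nu$ is retained exactly when $-\nu$ is. So all these functions are even in $x$ and in $\xi$ separately.

**Lemma 4.2** *The maps $\nabla\Psi_j-I$ and $\nabla\Psi-I$ have Lipschitz constant $O(\kappa_0)\le\delta$.*

Proof: Along a segment traversed at unit speed, the derivative of $\nabla\psi_i$ exists almost everywhere. It is zero outside $Y_i$, and is $O(\kappa_n)$ in a zone of index $n$. Suppose a point lies in $Y_{i_1},\ldots,Y_{i_m}$, where $i_1<\cdots<i_m\le j$. By the selection rule, the zone of level $i_l$ containing it has index at least $l-1$. The derivatives therefore add up to $O(\sum_l\kappa_{l-1})=O(\kappa_0)$. Integrate, and then let $j\to\infty$. ∎

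Thus $\Psi$ is even and strongly convex, has Lipschitz gradient, and differs from $\frac12\|z\|^2$ by at most $\kappa_0^3$. It follows that $C$ is the unit ball of a uniformly convex and uniformly smooth norm, and that Theorem 1.1(i) holds.

For $\xi>0$ put
$$\lambda_j(z)=\partial_\xi\Psi_j(z)/\xi,\qquad\lambda(z)=\partial_\xi\Psi(z)/\xi,\qquad k(z)=\frac{\nabla_x\Psi(z)}{\lambda(z)}-x.$$
By Lemma 4.2 and evenness in $\xi$, both $\lambda_j$ and $\lambda$ take values in $[\frac12,2]$. The set
$$S^+=\{(x,\xi):\xi>0,\ \Psi(x,\xi)=\tfrac12\}$$
is the graph of a continuous function on $\operatorname{int}C$, and $k$ is bounded and continuous on it. The point $(0,1)$ belongs to $S^+$, and $k$ vanishes near this point.

**Lemma 4.3** *Let $x\in\mathcal H$ and $j\ge0$. For all large $M$, the function $\Psi_j$ agrees with an $M$-radial function on the open ball of radius $500w_{j+1}$ about $(x,0)$.*

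Proof: The radius is $\varepsilon w_j/2$, so the ball meets at most one zone of each level $i\le j$. Take $M$ larger than the numbers $N$ of those nodes, with $\|Q_Mx\|\le\varepsilon w_j/2$. Then $\|Q_Mz\|\le\varepsilon w_i$ on the ball, and Lemma 3.1(c) applies. ∎

**Lemma 4.4** *Let $j\ge0$, and let $X\subset S^+$ lie in an open ball of radius $500w_j$ centered in $\mathcal H$. Suppose $X$ meets no zone of level greater than $j$.*

*(a) If $X$ meets no zone of level $j$, then $\beta(k(X))=0$.*

*(b) If $X$ meets just one zone of level $j$, of index $n$, then $\beta(k(X))\le\frac12\theta_{n+2}\,\beta(X)$.*

Proof: For $j=0$ we have $k=0$ on $X$, so let $j\ge1$. In case (b), let $\nu$ be the node and put $c_\nu=\partial_\xi\psi_\nu/\xi$. On $X$,
$$\lambda(z)\,(k(z),0)=\big[\nabla\Psi_{j-1}(z)-\lambda_{j-1}(z)z\big]+\big[\nabla\psi_\nu(z)-c_\nu(z)z\big].$$
In case (a) the second bracket is absent. The first bracket is bounded and, by Lemma 4.3, has finite dimensional range. This proves (a).

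The second bracket equals
$$\chi_\sigma(Q_Nz/w_j)\,\nabla h_\nu(z)+\frac{h_\nu(z)}{w_j}\,Q_N\nabla\chi_\sigma(Q_Nz/w_j)-c_\nu(z)z.$$
Its first term is bounded and lies in $P_N\mathcal H$. Its second term is a scalar of modulus at most $\kappa_n^3w_j$ times an $O(1/w_j)$-Lipschitz map. Also $c_\nu=O(\kappa_n^3)$, because $\chi_\sigma$ is even in its last coordinate. Hence $\beta(k(X))\le O(\kappa_n^3)\beta(X)$. Since $\kappa_n^3=O(\kappa_0)\theta_{n+2}$, this proves (b). ∎

The *halo* of a zone $Z_\nu$ of level $i$ is the set $\{z:\operatorname{dist}(z,Z_\nu)\le w_i/100\}$. A point is *free at level $i$* if it lies in no halo of that level.

## 5 An Existence Result from Approximate Eigenvectors

Fix $F$ as in Theorem 1.1, and write
$$f=-F=A+G,$$
with $A$ bounded linear and $G$ completely continuous. The operators $L_\mu$ and the function $d$ refer to this $A$. The gradient $\nabla_x\Psi(x,0)$ is a nonzero outer normal at each boundary point of $C$. So $x$ solves $VI(F,C)$ whenever
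$$\Psi(x,0)=\tfrac12\quad\text{and}\quad\nabla_x\Psi(x,0)=tf(x)\ \text{ for some }t\ge0.\tag{5.1}$$

The solution set of the enlarged problem is
$$\Sigma=\{(\mu,z)\in[0,\infty)\times S^+:\ \nabla_x\Psi(z)=\mu\lambda(z)f(x)\}.$$
Its equation can also be written as
$$L_\mu x=\mu G(x)-k(z).\tag{5.2}$$
The artificial coordinate acts as an additional eigenvector of $A$, with eigenvalue $1/\mu$. When $d(\mu)$ is small, it can be replaced by vectors of $\mathcal H$.

**Theorem 5.1** *Let $(\mu,z_0)\in\Sigma$, where $z_0=(x_0,r)$, and let $J\ge1$ be the least integer with $4w_J\le r$. Suppose there are integers $0\le n<J$ and $N_0\ge1$ such that*

*(i) the set $W=\{z:\|z-z_0\|\le5r,\ \|P_{N_0}(z-z_0)\|\le3\kappa_nw_J\}$ meets at most $n$ of the sets $Y_1,\ldots,Y_{J-1}$,*

*(ii) $d(\mu)<\theta_n$.*

*Then $VI(F,C)$ is solvable.*

Proof: Put $\kappa=\kappa_n$, $\theta=\theta_n$, $\lambda=\lambda(z_0)$ and $t=\mu\lambda$. We have $r<4w_{J-1}$, and $\Psi=\Psi_{J-1}$ near $z_0$. Thus
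$$\Psi_{J-1}(z_0)=\tfrac12,\qquad\nabla\Psi_{J-1}(z_0)=(tf(x_0),\lambda r).$$

We shall repeatedly use the following fact. Given $x\in\mathcal H$, integers $\sigma$ and $M$, and $s>0$, there are unit vectors $u\in Q_M\mathcal H$, orthogonal to $x$ and arbitrarily close to $S_\sigma$, such that
$$\|tf(x+su)-tf(x)-\lambda su\|\le3\theta s.\tag{5.3}$$
To see this, intersect the subspace of Lemma 2.2(b) with $x^\perp$ and with $Q_{M'}\mathcal H$, where $M'\ge M$, and apply Theorem 2.1(a). The linear part of $f$ contributes $\lambda s\|L_\mu u\|\le2\theta s$. The contribution of $G$ tends to zero, uniformly in $u$, as $M'\to\infty$.

For each $j\ge J-1$ we construct a point $z=(x,\xi)$ satisfying

(a) $\Psi_j(z)=\frac12$,

(b) $|\xi-w_{j+1}|<\gamma w_{j+1}$,

(c) $\|\nabla_x\Psi_j(z)-tf(x)\|<\kappa^2w_{j+1}=20\theta w_j$,

(d) $|\lambda_j(z)-\lambda|<\theta$.

*The first point.* Put $j=J-1$, $w=w_j$, $\eta=\kappa_j^6$ and $s=(r^2-w_J^2)^{1/2}<4w$. Choose $M\ge N_0$ with $\|Q_Mx_0\|\le\eta w$. If $j\ge1$, take $M$ also so large that Lemma 4.3 applies to $\Psi_{j-1}$ at $x_0$.

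Choose an odd $\sigma'$ with $\alpha_{\sigma'}\le\eta$. Take $u$ as in (5.3), at the point $x_0$, within distance $\eta$ of $S_{\sigma'}$. The point
$$z'=(x_0+su,\,w_J)$$
has the same norm and the same first $M$ coordinates as $z_0$. We claim that
$$\Psi_j(z')=\tfrac12+O(\eta w^2),\qquad\nabla\Psi_j(z')=\big(tf(x_0)+\lambda su,\ \lambda w_J\big)+O(\sqrt\eta\,w).\tag{5.4}$$

For $j=0$ this holds without error terms, so let $j\ge1$. For every node $\nu$ of level $j$, (4.1) gives $|u|_{\sigma(\nu)}\le2\eta$. Hence
$$|Q_Mz_0/w|_{\sigma(\nu)}\le\eta,\qquad|Q_Mz'/w|_{\sigma(\nu)}\le9\eta.$$
At most two zones of level $j$ contain $z_0$ or $z'$. Their nodes have $N<M$, by the last inequality in Lemma 3.1(b). In their functions $\psi_\nu$, replace $\chi_\sigma$ by $\chi_{\sigma,M}$, and add the results to the $M$-radial function that agrees with $\Psi_{j-1}$ near both points.

This gives an $M$-radial function $\Theta$. By Lemma 3.1(c), at both $z_0$ and $z'$ it differs from $\Psi_j$ by $O(\eta w^2)$ in value and by $O(\sqrt\eta\,w)$ in gradient. In particular, the number $\lambda'=\partial_\xi\Theta(z_0)/r$ satisfies $|\lambda'-\lambda|r=O(\sqrt\eta\,w)$. Since $\|z'-z_0\|\le2r$, formula (2.1) for $\Theta$ proves (5.4).

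Because $\partial_\xi\Psi_j\ge\xi/2$, a change of $O(\eta w)$ in the last coordinate of $z'$ achieves (a), and the gradient estimate in (5.4) persists. As $n\le j$, we have $\sqrt\eta=\kappa_j^3=O(\kappa_0)\theta$. So (b) and (d) hold. By (5.3), the left side of (c) is at most $12\theta w+\theta w$. Thus (c) holds too.

*From $j$ to $j+1$.* Let $z=(x,\xi)$ satisfy (a)–(d), and now put $w=w_{j+1}$. We choose a node that corrects the error in (c).

Take $N$ larger than $N_0$ and than the number $N$ of the preceding step, if there was one. Take it so large that Lemma 4.3 applies to $\Psi_j$ at $x$, that $\|Q_Nx\|<\gamma w$, and that some rational $g\in P_N\mathcal H$ satisfies
$$\|g\|\le\kappa^2w,\qquad\|\nabla_x\Psi_j(z)+g-tf(x)\|<\theta w.\tag{5.5}$$
The last requirement can be met by (c).

Next take a rational $p\in P_N\mathcal H$ with $\|P_Nx-p\|<\gamma\kappa w$. If $p$ is close enough to $P_Nx$, a small change of $\xi$ gives a point $z^*=(x,\xi^*)$ which still satisfies (b), (d) and (5.5), and for which
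$$\Psi_j(z^*)+\langle g,P_Nx-p\rangle=\tfrac12.\tag{5.6}$$
By (a) and (b), $\|p\|\ge\frac12$. So $\nu=(j+1,n,N,p,g)$ is a node, and
$$W_\nu\subset\{y\in\hat{\mathcal H}:\|y-x\|\le11w,\ \|P_N(y-x)\|\le3\kappa w\}.\tag{5.7}$$

This node is retained. At the first step, (5.7) gives $W_\nu\subset W$: indeed $11w_J\le3r$, $\|(x,0)-z_0\|\le2r$ and $P_{N_0}x=P_{N_0}x_0$. So (i) applies. For later steps, retention is checked below as part of the induction.

Put $s=((\xi^*)^2-w_{j+2}^2)^{1/2}$, so that $|s-w|\le2\gamma w$. Choose $u\in Q_N\mathcal H$ as in (5.3), within distance $\gamma$ of $S_{\sigma(\nu)}$, and set
$$z^+=(x+su,\,w_{j+2}).$$
Then $Q_Nz^+/w$ is within $5\gamma$ of $S_{\sigma(\nu)}$. On the open set
$$V=\{y:\|y-z^+\|<20\gamma w,\ \|P_N(y-z^+)\|<\kappa w/4\}$$
both cut-off factors of $\psi_\nu$ equal 1. Therefore $V\subset Z_\nu$ and
$$\psi_{j+1}(y)=\langle g,P_Ny-p\rangle\qquad(y\in V).\tag{5.8}$$
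In particular, $V\subset W_\nu\setminus Y_{j+1}$. For the node $\nu^+$ of the next step, (5.7) gives $W_{\nu^+}\subset V$. Hence $\nu^+$, which has the same index $n$, will also be retained.

It remains to check (a)–(d) for $z^+$ and $j+1$. Condition (b) is clear. Formula (2.1) applies to $\Psi_j$ at $z^*$ and $z^+$. Together with (5.6) and (5.8), it gives (a) and $\lambda_{j+1}(z^+)=\lambda_j(z^*)$, hence (d). It also gives
$$\nabla_x\Psi_{j+1}(z^+)=\nabla_x\Psi_j(z^*)+g+\lambda_j(z^*)su.$$
By (5.3), (5.5) and (d), the distance from this vector to $tf(x+su)$ is at most $\theta w+4\theta s<20\theta w$. This is (c).

*The limit.* Consecutive vectors $x$ differ by at most $2w_{j+1}$, so they converge, while $\xi\to0$. By (a) and (c), the limit satisfies (5.1). ∎

**Corollary 5.2** *Suppose $VI(F,C)$ has no solution. Let $(\mu,z_0)\in\Sigma$ and $j\ge0$, and let $z_0$ be free at all levels greater than $j$. Then $d(\mu)\ge\theta_{j+1}$. If, in addition, $z_0$ lies in a zone of level $j$ and index $n$, then $d(\mu)\ge\theta_{n+2}$.*

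Proof: Use the notation of Theorem 5.1. If $j<i\le J-2$, then $5r<20\gamma w_i<w_i/100$, so $W$ misses $Y_i$. Only the levels $1,\ldots,j$ and $J-1$ remain. Thus (i) holds with the index $\min(j+1,J-1)$, and the first assertion follows.

Now let $z_0\in Z_\nu$, where $\nu=(j,n,N,p,g)$ is retained. Then $r\le1.1w_j$, so $n<j<J$. Take $N_0=N$ and the index $n'=\min(n+2,J-1)>n$. The corresponding set $W$ is contained in $W_\nu$, so it meets at most $n$ of $Y_1,\ldots,Y_{j-1}$. Allowing for the levels $j$ and $J-1$, we obtain (i) with the index $n'$. Hence $d(\mu)\ge\theta_{n'}\ge\theta_{n+2}$. ∎

## 6 The Existence Result for a General Operator

Proof of Theorem 1.1: Only (ii) remains. Suppose that $VI(F,C)$ has no solution.

*Step 1: $\Sigma$ is bounded and closed in $\mathbb R\times\hat{\mathcal H}$.*

The map $f$ has no zero in $C$. By weak compactness, $\inf_C\|f\|>0$, so the equation defining $\Sigma$ bounds $\mu$. A limit point of $\Sigma$ with $\xi>0$ belongs to $\Sigma$ by continuity. A limit point with $\xi=0$ would satisfy (5.1), since the numbers $\mu\lambda(z)$ have a convergent subsequence. So there are no such limit points.

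If $(0,z)\in\Sigma$, then $\nabla_x\Psi(z)=0$. As $\Psi$ is even and strictly convex in $x$, this forces $z=(0,1)$. Let $\Gamma$ be the connected component of $(0,(0,1))$ in $\Sigma$.

*Step 2: $\Gamma$ is not compact.*

In this step we use $x\in\operatorname{int}C$ as the coordinate on $S^+$. Let $(\mu_0,z_0)\in\Sigma$, and define $J$ as in Theorem 5.1. All points near $z_0$ are free at every level $i\ge J$. Apply Corollary 5.2 and Lemma 4.4 with $j=J-1$. They show that $d(\mu_0)>0$ and that
$$\beta(k(X))\le\tfrac12d(\mu_0)\beta(X)\tag{6.1}$$
for all $X$ in a sufficiently small neighborhood of $z_0$.

If $X$ comes from points of $\Sigma$ with $|\mu-\mu_0|\le a$, then (5.2) and Lemma 2.2(a) give
$$d(\mu_0)\beta(X)\le\big(\tfrac12d(\mu_0)+a\|A\|\big)\beta(X).$$
For small $a$ this forces $\beta(X)=0$. Hence $\Sigma$ is locally compact.

Assume that $\Gamma$ is compact. Its values of $\mu$ form an interval $[0,\mu_1]$ on which $d>0$. Choose $\bar\mu>\mu_1$ with $d>0$ on $[0,\bar\mu]$. A compact component of a locally compact Hausdorff space has a neighborhood base of compact open sets. So $\Gamma$ lies in a compact, relatively open set $\Sigma_0\subset\Sigma\cap\{\mu<\bar\mu\}$.

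With $R_\mu$ as in Lemma 2.2(c), equation (5.2) becomes $x=\Phi(\mu,x)$, where
$$\Phi(\mu,x)=(I-R_\mu L_\mu)x+\mu R_\mu G(x)-R_\mu k(x).$$
The first two terms have relatively compact range. By (6.1) and Lemma 2.2(c), each point of $\Sigma_0$ has a neighborhood whose subsets $E$ satisfy
$$\beta(\Phi(E))\le\tfrac34\beta(E).\tag{6.2}$$
Finitely many of these neighborhoods cover $\Sigma_0$. So we can choose a bounded, relatively open neighborhood $U$ of $\Sigma_0$ in $[0,\infty)\times\mathcal H$ such that
$$\overline U\subset[0,\bar\mu)\times\operatorname{int}C,\qquad\overline U\cap\Sigma=\Sigma_0,$$
and (6.2) holds for all $E\subset\overline U$.

Consider the finite dimensional equations $x=P_m\Phi(\mu,x)$. Let $(\mu_m,x_m)\in\overline U$ be solutions along a sequence $m\to\infty$. Since $\|Q_nP_my\|\le\|Q_ny\|$, inequality (6.2) gives $\beta(\{x_m\})=0$. Thus a subsequence converges to a point of $\Sigma_0$.

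Consequently, for large $m$ there is no solution on the relative boundary of $U$, and all solutions in $\overline U$ with $\mu=0$ are close to $x=0$. Near that point $\Phi(0,x)=0$. The Brouwer degree of $I-P_m\Phi(\mu,\cdot)$ on $\{x\in P_m\mathcal H:(\mu,x)\in U\}$ is therefore 1 at $\mu=0$. It is independent of $\mu$ by homotopy invariance. But this set is empty at $\mu=\bar\mu$, a contradiction.

*Step 3: finding free points.*

Let $X\subset S^+$ be the projection of $\Gamma$. By Steps 1 and 2, it is closed, bounded, connected and not compact. We claim:

(F) *For every $z\in X$ and $j\ge1$, some point of $X$ within $4w_j$ of $z$ is free at all levels $i\ge j$.*

Treat the levels $i=j,j+1,\ldots$ in turn. If the current point is at distance less than $3w_i/100$ from a zone of level $i$, replace it by a point of $X$ at distance exactly $3w_i/100$ from that zone. Such a point exists because $X$ is connected and contains $(0,1)$. Otherwise keep the current point.

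The move has length at most $3w_i$. By Lemma 4.1, the new point is at least $3w_i/100$ from every zone of level $i$. All later moves together have length less than $w_i/100$. The limit belongs to $X$, and this proves (F).

We next find an integer $j\ge1$ and a sequence $z_l\in X$ such that

- the mutual distances of the $z_l$ are bounded away from zero,
- each $z_l$ is free at all levels $i\ge j$,
- $X$ meets only finitely many halos of each level $i<j$.

Suppose first that $X$ meets only finitely many halos of every level. Take any separated sequence in $X$, and apply (F) to its terms with $j$ large.

Otherwise, let $j$ be the first level at which $X$ meets infinitely many halos. For each of them, connectedness gives a point of $X$ at distance $3w_j/100$ from the corresponding zone. Apply (F) to these points, starting at level $j+1$. By Lemma 4.1, the resulting points are separated and are still free at level $j$.

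*Step 4: the contradiction.*

Choose $\mu_l$ with $(\mu_l,z_l)\in\Gamma$, and pass to a subsequence with $\mu_l\to\mu$. We may also assume that, at each level $i<j$, either all the $z_l$ are free or all lie in one halo. Let $i_0$ be the largest level of the second kind, or $0$ if there is none. The $z_l$ are free at all levels above $i_0$, and Lemma 4.4 applies to $\{z_l\}$ at level $i_0$.

By (5.2) and Lemma 2.2(a),
$$d(\mu)\,\beta(\{z_l\})\le\beta(\{k(z_l)\}),$$
and $\beta(\{z_l\})>0$. The same is true of every subsequence. So it suffices to consider two cases.

Suppose all the $z_l$ lie in one zone of level $i_0$, of index $n$. Lemma 4.4(b) gives $d(\mu)\le\frac12\theta_{n+2}$, while Corollary 5.2 gives $d(\mu_l)\ge\theta_{n+2}$.

Suppose none of the $z_l$ lies in a zone of level $i_0$. Lemma 4.4(a) gives $d(\mu)=0$, while Corollary 5.2 gives $d(\mu_l)\ge\theta_{i_0+1}$.

Both cases contradict the continuity of $d$. ∎

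**Remarks on Theorem 1.1**

(1) The set $C$ is chosen once, independently of $F$. There is no restriction on the norm of the linear part.

(2) Let $\Pi_C$ be the Euclidean nearest point map onto $C$. Then $x\mapsto\Pi_C(Ax+b)$ has a fixed point for every bounded linear $A$ and every $b$. Also, every continuous quadratic function has a first order stationary point on $C$.

(3) The theorem cannot be extended to all Lipschitz maps. By Lin and Sternfeld [11], $C$ has a Lipschitz self-map $g$ without fixed points, and then $VI(I-g,C)$ is unsolvable.

## 7 An Existence Result for a Thin Cone

Let $C$ be as in Theorem 1.1. In $\mathbb R\times\mathcal H$ put
$$\mathcal K=\{(s,sx):s\ge0,\ x\in C\},\qquad e=(1,0).$$
This closed convex cone has nonempty interior and lies between the circular cones over $(1-\delta)B$ and $(1+\delta)B$. It is thin, since $\langle e,z\rangle\ge\|z\|/2$ on $\mathcal K$.

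**Theorem 7.1** *Let $\mathbf T$ be a bounded linear operator on $\mathbb R\times\mathcal H$.*

*(a) For every $q$ and every $\rho>0$, there is a real number $a$ such that $GLCP(\mathbf T,\mathcal K,q-ae)$ has a solution $z$ with $\langle e,z\rangle=\rho$.*

*(b) Suppose $\mathbf T$ is copositive plus on $\mathcal K$ and $q\in\mathbb Re$. If $GLCP(\mathbf T,\mathcal K,q)$ is feasible, then it has a solution.*

Proof: (a) By Theorem 1.1, the variational inequality for $z\mapsto\mathbf Tz+q$ on the base $\{\rho\}\times\rho C$ has a solution $z$. Put $a=\langle\mathbf Tz+q,z\rangle/\rho$. The functional $\mathbf Tz+q-ae$ vanishes at $z$ and is nonnegative on the base, hence on $\mathcal K$.

(b) We may assume $q=-ce$ with $c>0$, since otherwise $0$ is a solution. Part (a), with zero constant vector and $\rho=1$, gives $z\in\mathcal K$ with
$$\langle e,z\rangle=1,\qquad\mathbf Tz-ae\in\mathcal K^*,\qquad a=\langle\mathbf Tz,z\rangle\ge0.$$
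If $a=0$, then $\mathbf Tz\in\mathcal K^*$ and $\mathbf T^*z=-\mathbf Tz$. A feasible point $z_0$ would then satisfy
$$0\le\langle\mathbf Tz_0-ce,z\rangle=-\langle z_0,\mathbf Tz\rangle-c<0.$$
So $a>0$, and $cz/a$ is a solution. ∎

**Remark**

(4) For these constant vectors, part (b) gives the existence conclusion of [7, Theorem 4.1] without its hypotheses (ii) and (iv). We make no assertion about compactness of the solution set.

## 8 Examples

**Example 1.** Theorem 1.1(ii) fails for $C=B$, as shown in [5]. Here is a short example. Identify $\mathcal H$ with $L^2(0,1)$, and put
$$(Ax)(t)=t\,x(t),\qquad b(t)=\tfrac12(1-t),\qquad F(x)=-Ax-b.$$
A solution of $VI(F,B)$ would satisfy $(\lambda-t)x(t)=b(t)$ for some $\lambda\ge0$, with $\|x\|=1$ if $\lambda>0$. If $\lambda<1$, this $x$ is not square integrable. If $\lambda\ge1$, then $\|x\|\le\frac12$. So there is no solution.

**Example 2.** Theorem 7.1(b) fails for the circular cone $\mathcal K_0=\{(s,x):\|x\|\le s\}$. With $A$ and $b$ as above, let
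$$\mathbf T(s,x)=(2s,\,-Ax-sb),\qquad q=-e.$$
On $\mathcal K_0$ we have $\langle\mathbf Tz,z\rangle\ge s^2/2\ge\|z\|^2/4$, and $e$ is feasible. Thus every hypothesis of [7, Theorem 4.1] other than $(*)$ holds.

A solution would be nonzero, and so of the form $(s,sx)$ with $s>0$ and $x\in B$. Complementarity would make $x$ a maximizer of $\langle Ax+b,\cdot\rangle$ on $B$, contrary to Example 1.

## 9 Concluding Remarks and Open Problems

(5) Theorem 7.1(b) is proved only for $q$ on the axis. For a general $q$ one must also arrange $a=0$ in part (a). The corrections of Sec. 5 do not control this extra scalar equation.

**Problem 1:** Is there an infinite dimensional thin cone with nonempty interior on which $GLCP(\mathbf T,\mathcal K,q)$ is solvable for every $q$ whenever $\langle\mathbf Tz,z\rangle>0$ on $\mathcal K\setminus\{0\}$?

(6) Separability is used to give each pair of nodes its own set $S_\sigma$.

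**Problem 2:** Does Theorem 1.1 hold in nonseparable Hilbert spaces?

(7) Distortion enters because every possible correction must be encoded inside a subspace that is dictated by the operator.

**Problem 3:** Suppose every affine variational inequality is solvable on the unit ball of an equivalent norm on $\ell_2$. Must the dual norm be a distortion of the Euclidean norm?
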